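# Reconstructing sparse random Boolean networks from unordered snapshots at any positive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy Boolean network with parallel update and few short loops, local equal-time correlations are produced by common ancestors and not by links. We show that they nevertheless reveal the links and their directions. We consider randomly wired, fully asymmetric networks of $N$ nodes with in- and out-degrees between 2 and a constant. Each input is activating or inhibiting by a fixed margin, as in the linear threshold model. At every fixed positive noise level, the pair correlations of $O(\log N)$ independent stationary snapshots determine all but a vanishing fraction of the directed links. The order $\log N$ is optimal. No time series, perturbation, weak coupling or generic choice of couplings is needed. If the degrees are heterogeneous, a polynomial-time algorithm recovers all but any fixed fraction of the links, together with their signs up to one global reversal. The proof reconstructs unlabelled copies of the network from past time steps and aligns them. It relies on a result about the dynamic cavity equations: after a bounded time, every initial state is mapped close to a single curve.

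## 1. Introduction

Networks of stochastic binary units are standard models of gene regulation and neural activity. In both settings the wiring is usually unknown and has to be inferred from observed states. For bounded-degree Ising models this inverse problem is well understood when the data are equilibrium samples [1] or a trajectory of the dynamics [2].

Many experiments provide neither. Regulatory interactions are asymmetric, so the stationary state has no Boltzmann form. Measuring a cell also destroys it, so the data are snapshots with no time ordering. Dettmer, Nguyen and Berg [3] studied this problem for the asymmetric Ising model. They observed that pair correlations have too few entries to fix a general coupling matrix, and they tested inference schemes numerically on small systems; see also [4]. For linear autoregressive models there are algebraic identifiability results based on exact stationary moments [5, 6]. We know of no earlier guarantee that a large, strongly coupled, non-reversible Boolean network can be learned from few snapshots.

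Torrisi, Kühn and Annibale [7] analysed the stationary correlations of the linear threshold model on sparse, fully asymmetric networks. They found that two nodes are correlated at equal times only through an ancestor at the *same* distance from both. Two motifs, siblings and first cousins, account for most of what they observe, and they suggested that this limits reconstruction from correlations. Their picture has a stronger consequence. On a tree, a node and its predecessor have no equidistant ancestor, so the links themselves carry no correlation.

Here we prove that the network can still be recovered, for random wiring with degrees between 2 and a constant. The correlations reveal anonymous parents, grandparents and great-grandparents of the observed nodes. Since the wiring does not change in time, consecutive generations are joined by copies of the same random graph. Aligning these copies gives each anonymous parent its name.

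At low noise there is a second difficulty. The dynamic cavity method [8, 9] and local convergence theory [10] describe bounded times and suitable initial conditions. A stationary state is correlated with the wiring, and could conceivably consist of many metastable states whose mixture imitates local correlations. We control this by a theorem that holds for all $2^N$ initial states at once.

Several ingredients have precedents. Hidden layers of random feed-forward networks were recovered from correlations by Arora, Bhaskara, Ge and Ma [11]. Our counting bound is a version of the entropy inequalities of Bowen [12] and of Backhausz and Szegedy [13]. We remove collective fluctuations by a form of neighbourhood smoothing [14], and we label vertices by sphere sizes as Bollobás did [15]. Robust asymmetry of random graphs is studied in [16], and matching of corrupted graphs in [17].

Section 2 defines the model and states the main result. Section 3 describes the loss of memory in the cavity equations. Section 4 reconstructs the hidden generations and Section 5 aligns them. Section 6 gives limits on reconstruction, and Section 7 discusses the results. Appendix A proves the results of Section 3, and Appendix B proves two properties of the random wiring.

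## 2. Dynamics on fully asymmetric networks and main result

**The network.** Each node $i\in[N]$ has $k_i$ input slots, $d_i$ output stubs and a rule $f_i:\{0,1\}^{k_i}\to[0,1]$, with $\sum_i k_i=\sum_i d_i=E$. For fixed constants $D$ and $\kappa>0$ we assume:

- **(A1)** $2\le k_i,d_i\le D$.
- **(A2)** $\kappa\le f_i\le 1-\kappa$.
- **(A3)** Each input slot has a sign $s=\pm1$. Switching that input from 0 to 1 increases $sf_i$ by at least $\kappa$, whatever the other inputs are.

Degrees and rules are otherwise arbitrary. Once they are fixed, slots and stubs are matched uniformly at random, conditioned on having no self-links, double links or bi-directional links. We write $\partial_i$ for the predecessors of $i$ and $G=\{(i,j):j\in\partial_i\}$ for the set of links. A link $e$ inherits the sign $s(e)$ of its slot.

**The dynamics.** Nodes are updated in parallel and independently, with
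$$\mathrm{Prob}[\,n_i(t+1)=1\mid \mathbf n(t)\,]=f_i(\mathbf n_{\partial_i}(t)).$$
By (A2) there is a unique stationary law $\pi$. The linear threshold model has $f_i=\Phi_\beta(\sum_jJ_{ij}n_j-\vartheta_i)$. With thermal or Gaussian noise it satisfies (A2) and (A3) for every $0<\beta<\infty$, provided thresholds and couplings are bounded and the couplings on links are bounded away from zero. This includes couplings $\pm J$ and, after a change of variables, Ising spins. We put
$$\lambda=(1-2\kappa)^2<1 .$$

**The data.** Snapshots $\mathbf n^1,\dots,\mathbf n^M$ are *$t$-relaxed* if each $\mathbf n^\mu$ results from $t$ steps of the dynamics, with fresh noise, from some state $x^\mu$. This state may depend in any way on the network and on the earlier snapshots. Independent samples from $\pi$ are $t$-relaxed for every $t$. The estimators use only
$$Q_{ij}=\frac1M\sum_{\mu=1}^M n_i^\mu n_j^\mu$$
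and the constants in the theorem. They know neither the degrees nor the rules.

The degrees are *$c$-heterogeneous*, for a constant $c>0$, if for at least one of the two degree sequences no value is taken by more than $(1-c)N$ nodes. We write w.h.p. for "with probability tending to one as $N\to\infty$", and $\triangle$ for symmetric difference.

**Theorem 1.** *Assume (A1)–(A3). There is $C=C(\kappa)$ such that the following hold for every $0<\varepsilon\le 1/2$.*

1. *There is $t=t(\varepsilon,D,\kappa)$ and an estimator $\hat G$ such that, given $M\ge C\log N$ snapshots that are $t$-relaxed, $|\hat G\triangle G|\le\varepsilon N$ w.h.p.*
2. *If the degrees are $c$-heterogeneous, and $t$ may also depend on $c$, a randomised polynomial-time algorithm achieves this. It also returns signs that w.h.p. are correct on all but $\varepsilon N$ links, up to one global reversal.*
3. *If $M\le\log_2N$, every estimator based on the snapshots has $|\hat G\triangle G|>\varepsilon N$ w.h.p.*

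The estimator in part 1 does not depend on $\varepsilon$. For stationary snapshots its error is therefore $o(N)$ in probability.

We use standard facts about configuration models with bounded degrees [18]. The conditioning above has probability bounded away from zero, so properties that hold w.h.p. may be proved without it. For any fixed radius, w.h.p. all but $o(N)$ balls are trees, where directions are ignored. Node averages of bounded functions of these balls are w.h.p. within $o(1)$ of their expectations in the associated branching process.

## 3. Loss of memory at the level of single nodes

Extend each $f_i$ multilinearly to $[0,1]^{k_i}$. The dynamic cavity equations iterate the map
$$F_i(P)=f_i(P_{\partial_i}),\qquad P\in[0,1]^N .$$
If the ball of radius $t$ around $i$ is a tree, then $F^t_i(x)$ is exactly the activation probability of $i$ after $t$ steps from $x$. Let $\|P\|^2=N^{-1}\sum_iP_i^2$, and let $\mathbf 1$ be the all-ones vector.

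**Theorem 2.** *Assume (A1) and (A2). For every $\eta>0$ and every sufficiently large $r$, there is $t_0=t_0(\eta,r,D,\kappa)$ such that for each fixed $t\ge t_0$, w.h.p.*
$$\max_{x\in\{0,1\}^N}\ \min_{p\in[0,1]}\ \|F^t(x)-F^r(p\mathbf 1)\|\le\eta .$$

The state $x$ may be chosen with full knowledge of the wiring. Even so, to accuracy $\eta$, the activation probabilities remember only one number. That number cannot be dropped in general, because the annealed map of Derrida and Pomeau [19],
$$g(p)=\sum_i \frac{d_i}{E}f_i(p,\dots,p),$$
may be bistable or oscillatory. When $g$ forgets its argument, the cavity method is exact in the true stationary state.

**Corollary 3.** *Assume also that $\lim_{s\to\infty}\limsup_{N\to\infty}\sup_{p,p'}|g^s(p)-g^s(p')|=0$. Then $\|P-\langle\mathbf n\rangle_\pi\|\to0$ in probability, uniformly over the fixed points $P$ of $F$.*

Both results are proved in Appendix A. Theorem 1 needs no assumption on $g$.

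## 4. Pairwise correlations and hidden ancestors

### 4.1 The correlation produced by a motif

Call a step from a node to a predecessor an *up* step, and its reverse a *down* step. The *family* $\mathcal D(m,\ell)$, of level $\ell$, is the set of nodes reached from $m$ by exactly $\ell$ down steps. Let $\ell(i,j)$ be the least level of a family containing both $i$ and $j$, or $\infty$ if there is none.

We call $i$ and $j$ *related* if $\ell(i,j)<t$. A node has at most $tD^{2t}$ relatives, itself included. A node is *tree-like* if its ball of radius $10t$ is a tree. The path from a tree-like node $i$ to a relative $j$ consists of $\ell(i,j)$ up steps followed by as many down steps.

**Lemma 4.** *Start from any fixed state and let $C_{ij}$ be the covariance of $n_i(t)$ and $n_j(t)$. If $i$ and $j$ are unrelated, then $C_{ij}=0$. If $i$ is tree-like and $1\le\ell=\ell(i,j)<t$, then*
$$\kappa^{2\ell+2}\le C_{ij}\prod_e s(e)\le\lambda^\ell, \tag{1}$$
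*where the product is over the path from $i$ to $j$.*

*Proof.* Generate the updates from independent uniform variables, one for each node and time. Unrelated nodes depend on disjoint sets of these variables.

In the second case let $m$ be the top of the path. The other inputs of the nodes on the path come from disjoint subtrees. Given $n_m(t-\ell)$, the states along the two halves of the path are therefore independent two-state Markov chains.

At a link $e$, the difference $\mathrm{Prob}[1\mid 1]-\mathrm{Prob}[1\mid 0]$ is an average of the differences in (A3). It has sign $s(e)$ and modulus in $[\kappa,1-2\kappa]$. The covariance is the product of these $2\ell$ numbers and $\mathrm{Var}\,n_m(t-\ell)\in[\kappa^2,1]$. ∎

In particular, a tree-like node has zero covariance with each of its predecessors.

### 4.2 Removing collective fluctuations

Let $Y^\mu_i$ and $C^\mu_{ij}$ be the means and covariances of snapshot $\mu$ given $x^\mu$. The average $\bar C=M^{-1}\sum_\mu C^\mu$ satisfies Lemma 4, because the signs in (1) do not depend on the starting state.

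Write $y_i=(Y_i^\mu)_{\mu\le M}$, with inner product $\langle y_i,y_j\rangle=M^{-1}\sum_\mu Y_i^\mu Y_j^\mu$ and norm $|\cdot|$. Fix $\omega>0$ and let $M\ge2\omega^{-2}\log N$. The Azuma–Hoeffding inequality gives, with probability at least $1-2N^{-2}$,
$$|Q_{ij}-\langle y_i,y_j\rangle-\bar C_{ij}|\le\omega\qquad\text{for all } i,j. \tag{2}$$

We remove the unknown term $\langle y_i,y_j\rangle$ by comparing $j$ with similar nodes. Let $\mathcal T(j)$ be the set of $j'$ such that $|Q_{jl}-Q_{j'l}|\le3\omega$ for all but at most $\sqrt N$ nodes $l$. If $|\mathcal T(j)|\ge N^{2/3}$, put
$$\hat C_{ij}=Q_{ij}-\frac1{|\mathcal T(j)|}\sum_{j'\in\mathcal T(j)}Q_{ij'} .$$
Otherwise put $\hat C_{ij}=0$. Call $i$ *accurate* if it is tree-like and $|\hat C_{ij}-\bar C_{ij}|\le9\omega$ for every $j\ne i$.

**Lemma 5.** *For every $\delta>0$ and every sufficiently large fixed $t$, w.h.p. all but $\delta N$ nodes are accurate.*

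*Proof.* Apply Theorem 2 with a small $\eta$. The curve $p\mapsto F^r(p\mathbf1)$ is $D^r$-Lipschitz. Each vector $Y^\mu$ is therefore within $3\eta$ of one of boundedly many prototypes on the curve.

Replace each $Y^\mu$ by its prototype. By Markov's inequality, this moves $y_i$ by at most $\omega/4$ for all but $(12\eta/\omega)^2N$ nodes. Group the remaining nodes by their coordinates in the prototypes, using boxes of side $\omega/2$. This gives boundedly many classes, and $|y_i-y_l|\le\omega$ within each class.

Call a node *popular* if it lies in a class of size at least $N^{2/3}$. All but $(12\eta/\omega)^2N+o(N)$ nodes are popular. By (2), the class of a popular node $j$ is contained in $\mathcal T(j)$.

Now let $i$ be popular, let $j$ be arbitrary and let $j'\in\mathcal T(j)$. The class of $i$ contains a node $l$ that is unrelated to $j$ and $j'$ and satisfies $|Q_{jl}-Q_{j'l}|\le3\omega$. By (2), $|\langle y_l,y_j-y_{j'}\rangle|\le5\omega$. Since $|y_j-y_{j'}|\le1$, it follows that
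$$|\langle y_i,y_j-y_{j'}\rangle|\le6\omega .$$
If $|\mathcal T(j)|\ge N^{2/3}$, the average of $\bar C_{ij'}$ over $\mathcal T(j)$ is $o(1)$. Using (2) twice more gives $|\hat C_{ij}-\bar C_{ij}|\le8\omega+o(1)$.

If $|\mathcal T(j)|<N^{2/3}$, then $j$ is unpopular. Choose $L_*$ with $\lambda^{L_*}\le\omega$. For tree-like $i$, the value $\hat C_{ij}=0$ has error at most $\omega$ unless $\ell(i,j)<L_*$. Each unpopular node thus spoils at most $L_*D^{2L_*}$ nodes. This number does not depend on $\eta$ or $t$, so a small $\eta$ proves the lemma. ∎

### 4.3 From correlations to families

Strongly coupled cousins can be more correlated than weakly coupled siblings. We therefore read the generations from the pattern of correlations.

Put $L_0=3$. For $q=0,1,2$, let $a_q=\kappa^{2L_q+4}$ and choose $L_{q+1}\ge L_q+2$ with $\lambda^{L_{q+1}}<a_q/4$. Take $\omega=a_2/36$ and $t>L_3$. This fixes $C=2\omega^{-2}$ in terms of $\kappa$ alone. Define
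$$\mathcal N_q(i)=\{i\}\cup\{j:|\hat C_{ij}|\ge a_q/2\}.$$
For accurate $i$, Lemma 4 gives
$$\{j:\ell(i,j)\le L_q+1\}\subseteq\mathcal N_q(i)\subseteq\{j:\ell(i,j)<L_{q+1}\}. \tag{3}$$
Call $i$ *good* if all nodes within distance $2L_3$ of it are accurate.

**Lemma 6.** *Let $i$ be good and $j\in\mathcal N_0(i)\setminus\{i\}$. Let $\ell=\ell(i,j)$, let $m$ be the top of the path from $i$ to $j$, and put $W=\mathcal N_1(i)\cap\mathcal N_1(j)$. Then*
$$\mathcal D(m,\ell)=\{u\in W:\ W\subseteq\mathcal N_2(u)\}. \tag{4}$$

*Proof.* By (3), $\ell<L_1$. So $W$ contains $\mathcal D(m,\ell)$, and also $\mathcal D(m',\ell+1)$ for every predecessor $m'$ of $m$.

Take $v\in W$. The paths from $i$ and from $j$ to $v$ each go up and then down, by fewer than $L_2$ steps. If they leave the $i$–$j$ path at a node other than $m$, one of them has already turned down at $m$, and $v\in\mathcal D(m,\ell)$. Otherwise both reach $m$ and then either turn down or continue up. Hence either $v\in\mathcal D(m,\ell)$, or the path from $m$ to $v$ starts upwards. In both cases $v$ lies in a family of level below $L_2$ that contains $\mathcal D(m,\ell)$. By (3), $v\in\mathcal N_2(u)$ for every $u\in\mathcal D(m,\ell)$.

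Conversely, let $u\in W\setminus\mathcal D(m,\ell)$. The path from $m$ to $u$ starts through a predecessor $m'$. By (A1), $m$ has another predecessor $m''$, and $m''$ has a successor $w\ne m$. Any $v\in\mathcal D(w,\ell)$ belongs to $W$. The path from $u$ to $v$ goes down into $m$ and then up, so $u$ and $v$ are unrelated. Thus $v\notin\mathcal N_2(u)$. ∎

For maps $\alpha,\beta$ write $(\alpha,\beta)G=\{(\alpha i,\beta j):(i,j)\in G\}$.

**Proposition 7.** *From $Q$ one can construct in polynomial time sets $V_0=[N],V_1,V_2,V_3$ of size $N$ and bipartite graphs $B_\ell\subseteq V_{\ell-1}\times V_\ell$ with degrees at most $D$, with the following property. For every $\delta>0$ and sufficiently large fixed $t$, w.h.p. there are bijections $\varphi_\ell:[N]\to V_\ell$, with $\varphi_0=\mathrm{id}$, such that*
$$|B_\ell\,\triangle\,(\varphi_{\ell-1},\varphi_\ell)G|\le\delta N,\qquad \ell=1,2,3. \tag{5}$$

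*Proof.* For each $i$, list the right-hand sides of (4) for all $j\in\mathcal N_0(i)\setminus\{i\}$.

Suppose $i$ is good. Every listed set is then a family containing $i$. Each ancestor $m$ of $i$ at a distance below $L_1$ has a second successor, so it is the top of the path from $i$ to some relative. This has two consequences. All families of levels 1, 2 and 3 that contain $i$ are listed. Also, among listed families, $\mathcal D(m,\ell)\subseteq\mathcal D(m',\ell')$ exactly when $m'$ is $m$ or an ancestor of $m$ in the tree.

The inclusion order therefore identifies levels 1, 2 and 3 and the links between them. Let $i$ report this ancestor tree, with each vertex named by its level and its family.

Discard reports with more than $4D^3$ vertices and take the union of the rest. Compare the result with the time-unrolled network, whose vertices are the pairs $(m,\ell)$ with $0\le\ell\le3$. Those pairs with a good descendant appear under distinct names, together with their links to the next level up. If $b$ nodes are not good, only $O(b)$ vertices and edges are missing or spurious.

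Delete the edges at vertices with more than $D$ neighbours in one layer. Then add or delete vertices until each level has $N$. These steps change $O(b)$ further edges. By Lemma 5, $b/N$ is as small as we wish. ∎

## 5. Naming the ancestors

The graph $B_1$ is almost the network, except that its predecessors are anonymous. It remains to estimate $\varphi_1$. The errors in (5) may depend on the wiring, so we treat them as adversarial.

Let $B$ be the bipartite graph with a *target* copy and a *source* copy of each node, and with edge set $G$.

### 5.1 Arbitrary degrees

Call a pair of permutations $(\alpha,\beta)$ a *near-symmetry* if $|(\alpha,\beta)G\triangle G|\le4\delta N$.

**Lemma 8.** *W.h.p., whenever $(\gamma_1,\gamma_2)$ and $(\gamma_2,\gamma_3)$ are near-symmetries, $\gamma_1$ moves $O(\delta N)$ nodes. The implied constant depends only on $D$.*

*Proof.* We work in the unconditioned model. All degrees of $B$ are at least 2, and most balls of any fixed radius are trees. So w.h.p. $B$ has $o(N)$ components. Fix such a $G$.

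A near-symmetry sends all but at most $4\delta N$ edges to edges. There are at most $2^E$ choices for this set of preserved edges, and it has at most $4\delta N+o(N)$ components. The map is specified by the image of one vertex per component, and by one of at most $D$ choices for each further vertex of a spanning forest. There are thus at most $N^{4\delta N+o(N)}$ near-symmetries.

Let $\sigma$ be uniform among the permutations that preserve out-degrees. There are at least $N!/D^N$ of these. For random $G$, the network $G^\sigma=(\mathrm{id},\sigma)G$ has the same law as $G$. Its near-symmetries are the pairs $(\alpha,\sigma\beta\sigma^{-1})$, where $(\alpha,\beta)$ is a near-symmetry of $G$.

Suppose $G^\sigma$ has a triple as in the statement, with $\gamma_2$ moving at least $30\delta N$ nodes. Then $\sigma\beta\sigma^{-1}=\alpha'$ for two near-symmetries $(\alpha,\beta)$ and $(\alpha',\beta')$ of $G$, where $\beta$ moves at least $30\delta N$ nodes.

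Such a $\beta$ has $\lceil10\delta N\rceil$ disjoint pairs $\{x,\beta x\}$ with $\beta x\ne x$. Conjugating by permutations of their second members gives distinct permutations. So $\beta$ has at least $\lceil10\delta N\rceil!$ conjugates, and the probability over $\sigma$ is at most
$$N^{8\delta N+o(N)}\,\frac{D^N}{\lceil10\delta N\rceil!}\longrightarrow0 .$$

Hence w.h.p. $\gamma_2$ moves fewer than $30\delta N$ nodes. For all but $O(\delta N)$ nodes $i$, the node is tree-like, its incoming links are preserved, and its predecessors are fixed by $\gamma_2$. Then $i$ and $\gamma_1i$ share two predecessors, which forces $\gamma_1i=i$. ∎

*Proof of Theorem 1, part 1.* For bijections $\psi_\ell:[N]\to V_\ell$ with $\psi_0=\mathrm{id}$, put $G_\ell=(\psi_{\ell-1}^{-1},\psi_\ell^{-1})B_\ell$. Choose them to minimise $\max(|G_1\triangle G_2|,|G_2\triangle G_3|)$, and output $\hat G=G_1$.

The choice $\psi=\varphi$ shows that the minimum is at most $2\delta N$. Put $\alpha_\ell=\psi_\ell^{-1}\varphi_\ell$ and $\gamma_\ell=\alpha_{\ell-1}^{-1}\alpha_\ell$. By (5), $G_\ell$ is within $\delta N$ of $(\alpha_{\ell-1},\alpha_\ell)G$. The triangle inequality shows that $(\gamma_1,\gamma_2)$ and $(\gamma_2,\gamma_3)$ are near-symmetries. So $\alpha_1=\gamma_1$ moves $O(\delta N)$ nodes, and $|\hat G\triangle G|=O(\delta N)$. Take $\delta$ small. ∎

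### 5.2 Polynomial time for heterogeneous degrees

Assume now that the degrees are $c$-heterogeneous, and put $c'=2c/D$. On one side of $B$, the degree at the end of a random edge takes no value with probability above $1-c'$. In particular it is at least 3 with probability at least $c'$.

Fix a radius $R$. The *colour* of a vertex in a bipartite graph records its side and the numbers of vertices at distances $R$ and $R+1$ from it. The next lemma is proved in Appendix B.

**Lemma 9.** *For every $\rho>0$ there is $R$ such that w.h.p. $B$ has a set $S_0$ of at most $\rho N$ vertices with the following properties.*

- *(a) The neighbours of any vertex outside $S_0$ have distinct colours.*
- *(b) Form a graph on the ordered pairs $(v,w)$ of distinct, equally coloured vertices outside $S_0$, joining $(v,w)$ to $(v',w')$ if $vv'$ and $ww'$ are edges. This graph is a forest.*

Only $B_1$ and $B_2$ are needed now. Let $\Gamma$ be the graph whose vertices are the equally coloured pairs $(v,w)$, with $v$ in $B_1$ and $w$ in $B_2$. Join $(v,w)$ to $(v',w')$ if $vv'$ is an edge of $B_1$ and $ww'$ is an edge of $B_2$. Solve
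$$\max\sum_{\{(v,w),(v',w')\}\in\Gamma}\min(X_{vw},X_{v'w'}),\qquad X\ge0,\quad\sum_wX_{vw}\le1,\quad\sum_vX_{vw}\le1. \tag{6}$$
This is a linear programme of polynomial size. The pairs of targets with $X_{vw}>1/2$ form a partial matching from $V_0$ to $V_1$. Extend it to a bijection $\psi_1$ and output $\hat G=(\mathrm{id},\psi_1^{-1})B_1$.

*Proof of Theorem 1, part 2, for the links.* Use the $\varphi_\ell$ to identify the vertices of $B_1$ and $B_2$ with those of $B$. Let $S$ consist of $S_0$ and all vertices within distance $R+2$ of an end of an edge on which the three graphs disagree. Then $|S|\le\rho N+O(D^{R+3}\delta N)$. Outside $S$, colours and incident edges agree in all three graphs.

Setting $X_{vv}=1$ for $v\notin S$ shows that the optimum of (6) is at least $E-D|S|$. Let $X$ be optimal. Put $X_v=X_{vv}$ for $v\notin S$ and $X_v=0$ for $v\in S$.

By Lemma 9(a), a diagonal pair avoiding $S$ is not adjacent to an off-diagonal pair avoiding $S$. The edges of $\Gamma$ therefore fall into three groups.

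- *Edges at pairs with a coordinate in $S$.* These pairs have total mass at most $2|S|$ and degrees at most $D^2$. They contribute at most $2D^2|S|$.
- *Edges between the other off-diagonal pairs.* By Lemma 9(b), each can be charged to a different endpoint. They contribute at most $\sum_v(1-X_v)$.
- *Edges between the other diagonal pairs.* They contribute $\frac12\sum_v\deg(v)X_v-\frac12\sum_{vw\in B}|X_v-X_w|$.

Comparing with the lower bound, and using $E=\frac12\sum_v\deg v$, gives
$$\sum_v(\deg v-2)(1-X_v)+\sum_{vw\in B}|X_v-X_w|\le6D^2|S| . \tag{7}$$

Suppose $v$ is within distance $h$ of a vertex $u$ of degree at least 3. Then $1-X_v$ is at most $1-X_u$ plus the differences along a shortest path. Each term of (7) is used in this way at most $2D^{h+1}$ times. W.h.p. the fraction of vertices with no such $u$ is at most $(1-c')^{\lfloor h/2\rfloor}+o(1)$. Hence
$$\sum_v(1-X_v)\le12D^{h+3}|S|+2N(1-c')^{\lfloor h/2\rfloor}+o(N).$$
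Choose $h$ large, then $\rho$ small, which fixes $R$, and then $\delta$ small. The right side becomes an arbitrarily small multiple of $N$. Every target with $X_v>1/2$ is matched correctly, which proves the claim. ∎

### 5.3 Activation and inhibition

The following lemma is also proved in Appendix B. The *volume* of a set of vertices is the sum of their degrees.

**Lemma 10.** *Let the degrees be $c$-heterogeneous. For every $\varepsilon'>0$ there is $\zeta>0$ such that w.h.p. the following holds. If $A$ is a set of targets, $A'$ is a set of sources, and at most $\zeta N$ edges of $B$ leave $A\cup A'$, then the volume of $A$ is below $\varepsilon'E$ or above $(1-\varepsilon')E$.*

*Proof of Theorem 1, part 2, for the signs.* Take distinct links $e=(i,u)$ and $e'=(j,v)$, with $i$ and $u$ tree-like, whose sources are equal or share a predecessor. By (1),
$$s(e)s(e')=\mathrm{sgn}(\bar C_{ij})\,\mathrm{sgn}(\bar C_{uv}), \tag{8}$$
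where the last factor is 1 if $u=v$.

Write down these equations using $\hat G$ and $\hat C$. Each link occurs in boundedly many of them. By Lemma 5 and Section 5.2, we can arrange that at most $\delta'N$ equations are wrong or missing, for any given $\delta'>0$.

If some cut contains a fraction $1-\delta'$ of the edges of a graph, the Goemans–Williamson algorithm [20] finds a cut containing a fraction $1-O(\sqrt{\delta'})$ in expectation. Repetition gives this w.h.p. Represent an equation with right side $-1$ by an edge, and one with right side $+1$ by a path of two edges. We obtain signs $\hat s$ that violate $O(\sqrt{\delta'}N)$ equations. Extend $\hat s$ arbitrarily to the missed links.

By (8), for all but $O(\sqrt{\delta'}N)$ nodes $m$, the product $s\hat s$ takes a single value on all links leaving successors of $m$. Let $A$ be the set of nodes whose outgoing links all have $s\hat s=1$, regarded as targets. Let $A'$ be the set of sources whose successors all lie in $A$. Only $O(\sqrt{\delta'}N)$ edges leave $A\cup A'$.

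By Lemma 10, either $A$ or its complement has at most $\varepsilon'E$ nodes. So $s\hat s$ is constant on all but $O((\varepsilon'+\sqrt{\delta'})N)$ links. Take $\varepsilon'$ and then $\delta'$ small. ∎

## 6. Limits of reconstruction

**The number of snapshots.** We prove part 3 of Theorem 1. Given its internal randomness, an estimator has at most $2^{MN}$ possible outputs. Each is within $\varepsilon N$ of at most $(eN/\varepsilon)^{\varepsilon N}$ sets of links. Each set of links has probability at most $e^{O(N)}/E!\le e^{O(N)}N^{-2N}$. For $M\le\log_2N$ and $\varepsilon\le1/2$, the probability of success is at most $e^{O(N)}N^{-N/2}$. ∎

**The global sign.** Suppose $f_i(\mathbf 1-\mathbf n)=1-f_i(\mathbf n)$ for all $i$, as for Ising spins in zero field. Then $\pi$ is invariant under flipping all states. Reversing all couplings amounts to flipping all states before each update, so it leaves $\pi$ unchanged. The global sign cannot in general be found from stationary snapshots.

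**Nodes with one predecessor.** Suppose that in-degree 1 is allowed, and that two nodes have the same rule, the same out-degree and the same single predecessor. Then $\pi$ is invariant under exchanging their states. Exchanging their outgoing links therefore leaves $\pi$ unchanged, and no number of stationary snapshots distinguishes the two networks. There are of order $N$ such pairs when a positive fraction of nodes have in-degree 1 and a common rule and out-degree. So the lower bound on in-degrees in (A1) cannot simply be removed.

## 7. Summary and discussion

For randomly wired networks with parallel update that satisfy (A1)–(A3), order $\log N$ stationary snapshots are necessary and sufficient to recover almost all directed links, at every fixed positive noise level. The information comes from the fact that the same wiring acts at each time step. With heterogeneous degrees, the layers defined by the sibling and cousin motifs of [7] already suffice. More distant relatives serve only to tell those two motifs apart.

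The result has limitations. It gives almost exact recovery and not exact recovery, and it does not estimate the magnitudes of the couplings. It assumes bounded degrees of at least 2, so it does not cover the fat-tailed ensemble of [7]. The constant $C$ is very large at low noise, and $t$ comes from Ramsey's theorem, so the bounds are not practical prescriptions. For regular networks our estimator uses exhaustive search. Whether these can be reconstructed efficiently from $O(\log N)$ snapshots at all noise levels is left open.

## Appendix A. Derivation of the loss of memory

We work in the unconditioned model. The *type* of node $i$ is $(k_i,d_i,f_i)$. Rounding the rules to a grid changes each coordinate of $F^t$ by at most $tD^t$ times the mesh. The values of $r$ and $t_0$ found below do not depend on the number of types. In proving Theorem 2 we may therefore assume that types come from a fixed finite set. A *weighted* node is a node $j$ drawn with probability $d_j/E$.

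We first show that every orbit of $F$ comes close to one of its earlier points. We then show that a sample from such a point is nearly independent of the wiring, in a local sense.

### Contraction by noise

**Lemma A1.** *Let $f$ be multilinear with values in $[\kappa,1-\kappa]$ on the unit cube. Let $Z_j\in[0,1]$ be independent, with means $p_j$ and $\mathrm{Var}\,Z_j\le\rho\,p_j(1-p_j)$, where $\rho\le1$. Then $f(Z)$ has mean $\bar f=f(p)$ and variance at most $\lambda\rho\,\bar f(1-\bar f)$.*

*Proof.* Let $\xi_j$ be independent Bernoulli variables with means $p_j$. Expanding $f$ about $p$ gives
$$\mathrm{Var}f(Z)=\sum_{S\ne\emptyset}(\partial_Sf(p))^2\prod_{j\in S}\mathrm{Var}\,Z_j\le\rho\,\mathrm{Var}f(\xi).$$
Also $\mathrm{Var}f(\xi)=\bar f(1-\bar f)-\mathbb E[f(\xi)(1-f(\xi))]$. The last expectation is at least $\kappa(1-\kappa)\ge(1-\lambda)\bar f(1-\bar f)$. ∎

The hypothesis always holds with $\rho=1$. On a tree of depth $s$ with independent leaves, the value computed at the root therefore has variance at most $\lambda^s$.

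### How much a state can know about the wiring

Fix a depth $L$ and a state $\xi\in\{0,1\}^N$. Let $\tau_j$ be the ordered tree of upward walks from $j$ of length at most $L$, with each vertex marked by its type and its value of $\xi$. Let $\sigma_i$ consist of the type of $i$ and the trees $(\tau_j)_{j\in\partial_i}$. The pair $(\xi_i,\sigma_i)$ determines $\tau_i$.

Let $\nu$ be the law of $\tau_j$ for weighted $j$, and let $\mathsf P$ be the law of $\sigma_i$ for uniform $i$. Let $\mathsf P_0$ have the same type marginal as $\mathsf P$, with the trees drawn independently from $\nu$. For uniform $i$, define
$$\Lambda(\xi)=\mathrm{KL}(\mathsf P\,\|\,\mathsf P_0),\qquad h(\xi)=H(\xi_i\mid\sigma_i).$$

**Lemma A2.** *For fixed $L$, w.h.p. $\sum_\xi e^{N(\Lambda(\xi)-h(\xi))}\le e^{\sqrt N}$.*

*Proof.* There are $N^{O(1)}$ possible empirical laws of $(\xi_i,\sigma_i)$. Fix one. The number of assignments $i\mapsto(\xi_i,\sigma_i)$ with this law and the correct types is at most
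$$\exp\{Nh+NH(\sigma_i\mid\text{type})\}.$$
An assignment places a tree on every input slot and every output stub. Each tree $\tau$ occurs $E\nu(\tau)$ times on each side. The assignment is realised only if the wiring matches equal trees, which has probability
$$\frac{\prod_\tau(E\nu(\tau))!}{E!}\le N^{O(1)}e^{-E\,H(\nu)} .$$
Since $N\Lambda=E\,H(\nu)-NH(\sigma_i\mid\text{type})$, the sum in the lemma has expectation $N^{O(1)}$. Apply Markov's inequality. ∎

Fix a network for which this holds. Then
$$\Lambda(\xi)\le\log2+N^{-1/2}\qquad\text{for every }\xi. \tag{A.1}$$
For a random state $\xi$ with entropy $H(\xi)$, the Gibbs variational principle gives
$$\mathbb E\Lambda(\xi)\le\mathbb Eh(\xi)-H(\xi)/N+N^{-1/2}. \tag{A.2}$$

### Every orbit nearly returns

**Lemma A3.** *For every $\gamma>0$ there are $K$ and $T_0$, depending only on $\gamma,D,\kappa$, with the following property. For fixed $T\ge T_0$, w.h.p. every $x\in\{0,1\}^N$ has $1\le a<b\le K$ with $\|F^{aT}(x)-F^{bT}(x)\|^2\le\gamma$.*

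*Proof.* Choose $u_0$ with $\lambda^{u_0}\le\gamma/8$ and put $T_0=u_0+1$. For $0\le u\le u_0$ write $z^{a,u}=F^{aT-u}(x)\in[\kappa,1-\kappa]^N$.

Let $\zeta>0$ be small. Colour the pair $\{a,b\}$ by the numbers
$$\sum_j\frac{d_j}E\,(z_j^{a,u}z_j^{b,u})^e,\qquad e\in\{1,2\},\quad1\le u\le u_0,$$
rounded down to multiples of $\zeta$. For large $K$, Ramsey's theorem gives a monochromatic set $I\subseteq[K]$ with $|I|\ge1/\zeta$. An overline denotes the average over $a\in I$.

Fix $u$ and omit it from the notation. For $e\in\{1,2\}$, the weighted Gram matrix of the vectors $(z^a)^e$, $a\in I$, is a constant matrix plus a matrix with mean absolute entry at most $2\zeta$. Centring over $a$ removes the constant and multiplies this bound by at most 4. So for weighted $j$ and any $\phi\in[-1,1]^I$,
$$\mathbb E_j\Big(\overline{z_j^e\,\phi}-\overline{z_j^e}\;\overline\phi\Big)^2\le8\zeta .$$

Let $j_1,\dots,j_k$ be independent weighted nodes, with $k\le D$, and let $e_l\in\{0,1,2\}$. Separating one factor at a time shows that
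$$\overline{\prod_lz_{j_l}^{e_l}}-\prod_l\overline{z_{j_l}^{e_l}} \tag{A.3}$$
has $L^2$ norm at most $D\sqrt{8\zeta}$. Except with probability $q=8\cdot3^DD^2\sqrt\zeta$, all the quantities (A.3) are at most $\zeta^{1/4}$ in modulus.

Take $\xi=x$ and $L\ge KT$. Whether the predecessors of $i$ have this property is determined by $\sigma_i$. Any event $A$ with $\mathsf P_0(A)\le q$ satisfies
$$\mathsf P(A)\le\frac{\Lambda+\log2}{\log(1/q)} .$$
By (A.1), for each $u$ the property fails at a fraction at most $2/\log(1/q)$ of the nodes.

Consider a node $i$ where it holds. Both $f_i$ and $f_i^2$ have bounded coefficients and degree at most 2 in each variable. The mean and variance of $z_i^{a,u-1}$ over $a\in I$ are therefore within $O(\zeta^{1/4})$ of their values for independent inputs.

Let $\rho_i^u\le1$ be the variance of $z_i^{a,u}$ over $a\in I$, divided by $\bar z(1-\bar z)$, where $\bar z$ is its mean. Lemma A1 gives
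$$\rho_i^{u-1}\le\lambda\max_{j\in\partial_i}\rho_j^u+O(\zeta^{1/4}).$$
Hence $\rho_i^0\le\lambda^{u_0}+O(u_0\zeta^{1/4})$ outside a fraction $2u_0D^{u_0}/\log(1/q)$ of the nodes.

For small $\zeta$, the node average of the variance of $z_i^{a,0}$ is thus at most $\gamma/4$. The mean of $\|z^{a,0}-z^{b,0}\|^2$ over $I^2$ is twice this average. At least half of the pairs have $a\ne b$, so one of them satisfies the claim. ∎

### Proof of Theorem 2

Fix $r$ with $\lambda^r\le\eta^2/8$, and let $\gamma$ be small. Take $K$ and $T$ as in Lemma A3, with $\lambda^T\le\gamma$. Let $t\ge t_0=(K+1)T+r$ and $L=t$. Fix a network for which Lemmas A2 and A3 hold and all but $o(N)$ nodes are tree-like.

Given $x$, take $a<b$ from Lemma A3. Put $P=F^{aT}(x)$ and $T'=(b-a)T$, so that $\|F^{T'}(P)-P\|^2\le\gamma$. Draw $\xi_i$ independently with $\mathrm{Prob}[\xi_i=1]=P_i$. Then $H(\xi)=\sum_ih_2(P_i)$, where $h_2$ is the binary entropy.

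**The sample has small $\Lambda$.** The number $F_i^{T'}(\xi)\in[\kappa,1-\kappa]$ is a function of $\sigma_i$. So $h(\xi)$ is at most the average logarithmic loss of this number as a prediction of $\xi_i$.

For tree-like $i$ the prediction is independent of $\xi_i$. Its mean is $F_i^{T'}(P)$ and its variance is at most $\lambda^T$. Binary relative entropy satisfies $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. The expected loss at $i$ is therefore at most
$$h_2(P_i)+\kappa^{-2}\big[(P_i-F_i^{T'}(P))^2+\lambda^T\big].$$
Each other node loses at most $\log(1/\kappa)$. By (A.2),
$$\mathbb E\Lambda(\xi)\le2\gamma/\kappa^2+o(1).$$

Put $s=t-r-aT\ge T$ and $z=F^s(\xi)$. By Lemma A1, $\mathbb E\|F^r(z)-F^t(x)\|^2\le\gamma+o(1)$. We can thus fix one $\xi$ with
$$\Lambda(\xi)+\|F^r(z)-F^t(x)\|^2\le\gamma':=4\gamma/\kappa^2 . \tag{A.4}$$

**Only the mean of $z$ matters.** Let $p=\sum_jd_jz_j/E$. For $0\le u\le r$, let $\nu_u$ be the law of the pair $(F_j^u(z),F_j^u(p\mathbf1))$ for weighted $j$. This pair is a function of $\tau_j$.

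For a law $\nu'$ on pairs, define $\mathcal R\nu'$ as follows. Draw a weighted node, give it independent inputs from $\nu'$, and apply its rule to each coordinate. The map $\mathcal R$ is $D$-Lipschitz in the $\ell^1$ norm.

The weight $d_iN/E$ is at most $D$ and is a function of the type. Pinsker's inequality and (A.4) therefore give $\|\nu_{u+1}-\mathcal R\nu_u\|_1\le D\sqrt{2\gamma'}$. Hence
$$\|\nu_r-\mathcal R^r\nu_0\|_1\le rD^r\sqrt{2\gamma'} .$$
Under $\mathcal R^r\nu_0$, the first coordinate is computed on a random tree with independent leaves of mean $p$. The second is its conditional mean given the tree. Their mean square difference is at most $\lambda^r$ by Lemma A1. Thus
$$\|F^r(z)-F^r(p\mathbf1)\|^2\le\lambda^r+rD^r\sqrt{2\gamma'} .$$
Together with (A.4), this proves the theorem once $\gamma$ is small. ∎

### Proof of Corollary 3

Write $r=r_1+s$. On the branching-process tree with all leaves equal to $p$, the values at generation $r_1$ are independent with mean $g^s(p)$. By Lemma A1, replacing them by this mean changes the root by at most $\lambda^{r_1/2}$ in $L^2$. Local convergence then gives, w.h.p.,
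$$\|F^r(p\mathbf1)-F^r(p'\mathbf1)\|\le2\lambda^{r_1/2}+D^{r_1}|g^s(p)-g^s(p')|+o(1).$$
This holds uniformly in $p$ and $p'$, by Lipschitz continuity.

Take $r_1$ large and then $s$ large. By Theorem 2, the set $F^t(\{0,1\}^N)$ has arbitrarily small diameter for suitable $t$. On tree-like nodes, $\langle\mathbf n\rangle_\pi$ is the average of $F^t(x)$ under $\pi$. On the same nodes, a fixed point $P$ is the average of $F^t(x)$ under the product law with means $P$. Both vectors are therefore within $o(1)$ of the convex hull of this set. ∎

## Appendix B. Two properties of the random wiring

We work in the unconditioned bipartite configuration model. In its branching process, each non-root vertex has an independent degree from the size-biased law of its side.

### Proof of Lemma 9

Call $v$ *bushy* if each of its neighbours leads to at least $K$ vertices at distance $R-1$ from $v$. Generation sizes never decrease. At every second generation they increase with conditional probability at least $c'$. For fixed $K$, the probability that a vertex is not bushy therefore tends to zero as $R\to\infty$.

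By the Kolmogorov–Rogozin inequality [21], a sum of at least $K$ independent integer variables, each with atoms at most $1-c'$, has atoms at most $q=O((c'K)^{-1/2})$.

Fix a side. Choose $R'\in\{R,R+1\}$ so that vertices at distance $R'-1$ from this side lie on the heterogeneous side. Let $b(v)$ be the number of vertices at distance $R'$ from $v$.

*Claim.* In one branching-process tree, or in two independent ones, specify $n$ equalities $b(v)=b(w)$ between distinct positions on the fixed side. Suppose each position occurs at most twice. Then the probability that all these positions exist, are bushy and satisfy the equalities is at most $q^{n/2}$.

To prove this, order the positions by depth and assign each equality to its later position. At least $n/2$ positions receive an equality. Keep one equality for each.

For such a position $v$, consider the vertices $R'-1$ generations below it. There are at least $K$ of them if $v$ is bushy, and their degrees enter $b(v)$ additively. They are at distance at least $R'$ from every earlier position $u$. Their degrees thus affect neither $b(u)$, nor the existence of $u$, nor the number of vertices $R'-1$ generations below $u$.

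Condition on the tree outside these vertices and their descendants. If there are at least $K$ of them, the equality at $v$ has conditional probability at most $q$. Multiplying these bounds in order proves the claim.

*Property (a).* Take $n=\lfloor\log N/(30\log D)\rfloor$. Balls of radius $9n$ have $O(N^{0.3})$ vertices, and each fails to be a tree with probability $O(N^{-0.4})$. Put a vertex in $S_0$ if:

- its ball of radius $9n$ is not a tree; or
- it or one of its neighbours is not bushy; or
- two of its neighbours have the same colour.

By the claim with one equality, two given neighbours are both bushy and equally coloured with probability at most $q$. Choose $K$ large and then $R$ large. Then $|S_0|\le\rho N$ w.h.p., and (a) holds by construction. We also require $q\le D^{-150}$.

*Property (b).* A cycle in the graph of pairs gives a non-backtracking walk $(v_l,w_l)$, $1\le l\le2n$. Neither coordinate backtracks. Indeed, if $v_{l+1}=v_{l-1}$, then $w_{l+1}$ and $w_{l-1}$ are equally coloured neighbours of $w_l$, and they coincide by (a).

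The two coordinate walks are therefore paths in tree balls. Their vertices on one side satisfy $n$ equalities as in the claim.

If $v_1$ and $w_1$ are within distance $6n$, these equalities are determined by the ball of radius $9n$ around $v_1$. Otherwise they are determined by two disjoint balls of radius $3n$. Exploring these balls uses $O(N^{0.3})$ stubs. Any given tree outcome therefore has at most $1+o(1)$ times its branching-process probability.

There are $O(N^2D^{10n})$ choices of roots and positions. So the probability of a cycle is $O(N^2D^{10n}q^{n/2})=O(D^{-5n})$, which tends to zero. ∎

### Proof of Lemma 10

Let $A$ and $A'$ have volumes $pE$ and $p'E$, with $\varepsilon'\le p\le1-\varepsilon'$. If at most $\zeta N$ edges leave $A\cup A'$, then $|p-p'|\le\zeta$.

On one side of $B$, the number of sets of volume $pE$ is at most
$$e^{Eh_2(p)/2}\prod_v\Big(p^{\deg(v)/2}+(1-p)^{\deg(v)/2}\Big),$$
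because each such set contributes $e^{-Eh_2(p)/2}$ to the expansion of the product. Every factor is at most 1. On the heterogeneous side at least $cN$ vertices have degree at least 3, and their factors are bounded away from 1. For small $\zeta$, the number of pairs $(A,A')$ with the given volumes is therefore at most
$$\exp\{Eh_2(p')-c_1N+O(\zeta N)\},$$
where $c_1>0$ depends only on $c$ and $\varepsilon'$.

The slots matched to $A'$ form a uniform set of $p'E$ input slots. This set must differ from the slots of $A$ in at most $\zeta N$ places, which has probability at most
$$\exp\{-Eh_2(p')+O(N\zeta\log(1/\zeta))+O(\log N)\}.$$
For small $\zeta$ the product of the two bounds is exponentially small. Summing over the $O(N^2)$ pairs of volumes completes the proof. ∎
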